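# Levenberg–Marquardt method in Banach spaces without the tangential cone condition: local convergence rates under sharp source conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** Jin and Yang proved that their Levenberg–Marquardt method with convex penalty is a regularization method under the tangential cone condition. We dispense with this condition when the solution space is reflexive, the derivative is Hölder continuous of order $\nu$ at the solution, the initial guess is sufficiently good, and a variational source condition with exponent $\kappa>1/(1+\nu)$ controls the first power of the error norm. Such source conditions are typical of $\ell^1$ penalties. The discrepancy principle then stops after $O(1+|\log\delta|)$ steps with error $O(\delta^\kappa)$. For Hilbert data spaces this holds for all such $\kappa\le1$. For general data spaces it holds for $\kappa<1$ if each step reduces the linearized residual by an explicit factor, and for $\kappa=1$ under a quadratic bound on the Bregman distance. Under these hypotheses neither the rate nor, for $\nu>0$, the threshold $1/(1+\nu)$ can be improved. We also show that, under the hypotheses of Jin and Yang, an $\ell^1$ plus quadratic penalty recovers with error $O(\delta)$ every sparse solution at which the linearization is injective.

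**Mathematics Subject Classification** 65J15 · 65J20 · 47J06

## 1 Introduction

Many inverse problems lead to an ill-posed equation
$$F(x)=y \tag{1.1}$$
with a nonlinear operator $F$ between Banach spaces $\mathcal X$ and $\mathcal Y$. Only data $y^\delta$ with $\|y^\delta-y\|\le\delta$ are available, so regularization is needed.

Hanke's Levenberg–Marquardt scheme [5] was extended to Banach spaces by Jin and Yang [12]. Given a convex function $\Theta$, an iterate $x_n$, a subgradient $\xi_n\in\partial\Theta(x_n)$ and a linearization $L(x_n)$ of $F$, their method computes
$$x_{n+1}\in\arg\min_x\Big\{\frac1r\|y^\delta-F(x_n)-L(x_n)(x-x_n)\|^r+\alpha_nD_{\xi_n}\Theta(x,x_n)\Big\},\tag{1.2}$$
where $1<r<\infty$ and $D_{\xi_n}\Theta$ is the Bregman distance. The parameter $\alpha_n$ is chosen so that the linearized residual is between $\mu_0$ and $\mu_1$ times the current residual. The iteration ends at the first index $n_\delta$ with $\|y^\delta-F(x_{n_\delta})\|\le\tau\delta$.

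The main result of [12], Theorem 4.7, states that $x_{n_\delta}\to x^\dagger$, $\Theta(x_{n_\delta})\to\Theta(x^\dagger)$ and $D_{\xi_{n_\delta}}\Theta(x^\dagger,x_{n_\delta})\to0$ as $\delta\to0$. Here $x^\dagger$ is the solution nearest to $x_0$ in the Bregman distance. The theorem gives no rate. It assumes that $\Theta$ is uniformly convex, that $\mathcal Y$ is uniformly smooth, that a null space condition holds, and that $F$ satisfies the tangential cone condition
$$\|F(\bar x)-F(x)-L(x)(\bar x-x)\|\le\eta\|F(\bar x)-F(x)\| \tag{1.3}$$
on a ball. In Hilbert spaces, certain Newton methods are order optimal for smooth solutions when $F'$ is merely Lipschitz continuous [11]. Jin and Yang ask for a result of this kind in Banach spaces [12, Sect. 3].

The known optimal rates for Hanke's scheme [6] rest on a range invariance condition, which is stronger than (1.3). So do the rates in [10] for nonlinear Landweber-type methods with convex penalties and Hilbert data spaces. A unified convergence analysis of inexact Newton methods with uniformly convex penalties is given in [14]. Ishida and Nagayasu [9] recently studied (1.2) under a Hölder stability estimate on a whole neighbourhood of $x^\dagger$; as they note, their assumptions imply (1.3). The rates in [8, 13] concern the iteratively regularized Gauss–Newton method, whose penalty stays centred at $x_0$.

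We answer the question of Jin and Yang for their own method, for solutions satisfying
$$\beta\|x-x^\dagger\|\le\Theta(x)-\Theta(x^\dagger)-\langle\xi_0,x-x^\dagger\rangle+\beta M\|L(x^\dagger)(x-x^\dagger)\|^\kappa \tag{1.4}$$
near $x^\dagger$. This is a variational source condition in the sense of [7]. We call it *sharp* because the norm on the left has exponent one. Such inequalities are known from Tikhonov regularization with $\ell^1$ penalties [1, 2, 4]. The closest earlier result is that of Frick and Grasmair [3], who derive rates from them for the Bregman iteration with linear $F$ and Hilbert $\mathcal Y$.

Theorem 4.1 gives all three limits of [12] with the rate $O(\delta^\kappa)$. It requires (1.4), Hölder continuity of order $\nu$ of the derivative at $x^\dagger$, and a sufficiently good initial guess. For Hilbert $\mathcal Y$ it covers all $1/(1+\nu)<\kappa\le1$, hence all $\kappa>1/2$ for a Lipschitz derivative. For arbitrary $\mathcal Y$, including $L^1$ and $L^\infty$, it covers $1/(1+\nu)<\kappa<1$ if $\mu_1<2^{-1/(1-\kappa)}$, and $\kappa=1$ under a quadratic bound on the Bregman distance. It uses neither (1.3), nor the null space condition, nor uniform convexity of $\Theta$. It applies to the autoconvolution equation, where (1.3) fails. Because it needs (1.4), it does not contain the theorem of [12].

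Theorem 4.4 keeps the hypotheses of [12] and needs no further closeness of the initial guess. It gives the rate $O(\delta)$ if (1.4) holds with $\kappa=1$ and the quadratic bound is satisfied. For an $\ell^1$ plus quadratic penalty, both conditions are automatic when $x^\dagger$ is sparse and $L(x^\dagger)$ is injective.

The main difficulty is that the method never discards a linearization. Each step adds an element of the range of $L(x_n)^*$ to $\xi_n$, and this can destroy a classical source condition in the first step (Example 5.5). We split $\xi_n-\xi_0=L(x^\dagger)^*p_n+\zeta_n$. The remainder $\zeta_n$ need not tend to zero, but the left side of (1.4) absorbs it as long as it is small. We then bound $p_n$ and $\zeta_n$ by a joint induction. Dual sequences like $p_n$ occur in [3, 10], and the idea of balancing the growth of a source element per Newton step against the decay of the residual goes back to Rieder [15].

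Section 2 provides two auxiliary estimates, Section 3 formulates the method, and Section 4 proves the rates. Section 5 gives applications and counterexamples.

## 2 Preliminaries

All spaces are real. We write $B_\rho(x)$ for a closed ball, and $\mathcal N(A)$ and $\mathcal R(A)$ for the null space and range of an operator $A$. For a proper convex $\Theta:\mathcal X\to(-\infty,\infty]$ with effective domain $\mathcal D(\Theta)$, and for $\xi\in\partial\Theta(x)$, let
$$D_\xi\Theta(\bar x,x)=\Theta(\bar x)-\Theta(x)-\langle\xi,\bar x-x\rangle\ge0 .$$
For $\xi_i\in\partial\Theta(x_i)$ and $x\in\mathcal D(\Theta)$ one has
$$D_{\xi_2}\Theta(x,x_2)-D_{\xi_1}\Theta(x,x_1)+D_{\xi_1}\Theta(x_2,x_1)=\langle\xi_2-\xi_1,x_2-x\rangle.\tag{2.1}$$

We use the following sum rule [17, Theorem 2.8.3]. Let $G_1$ and $G_2$ be proper convex functions on $\mathcal X$ and $\mathcal Y$, and let $Tx=T_0x+b$ with $T_0$ bounded and linear. If $G_2$ is finite and continuous at a point of $T(\mathcal D(G_1))$, then
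$$\partial(G_1+G_2\circ T)(x)=\partial G_1(x)+T_0^*\partial G_2(Tx).$$

The geometry of $\mathcal Y$ enters through one number. Let $\gamma=\gamma(\mathcal Y)$ be the least number $\gamma\ge1$ such that $\|I-P\|\le\gamma$ for every projection $Pv=\langle j,v\rangle u$ with $\|j\|=\|u\|=\langle j,u\rangle=1$. Always $\gamma\le2$, and $\gamma=1$ for Hilbert spaces.

For $1<r<\infty$ one has $\gamma(L^r)\le2^{|1-2/r|}$; compare [16]. Indeed, $I-P$ is the identity off the support of $u$. On that support, division by $u$ turns $P$ into the expectation for the probability density $|u|^r$, and the Riesz–Thorin theorem applies.

**Lemma 2.1** *Let $p,\lambda\in\mathcal Y^*$ and $0\ne s\in\mathcal Y$ satisfy $\langle\lambda,s\rangle=\|\lambda\|\|s\|$. Then*
$$\|p+\lambda\|\le\gamma\|p\|+\max\{0,\langle p+\lambda,s\rangle/\|s\|\}.$$

*Proof* We may assume $\lambda\neq0$. Put $j=\lambda/\|\lambda\|$, $u=s/\|s\|$ and $t=\langle p+\lambda,u\rangle$. The element $p'=p-\langle p,u\rangle j=(I-P)^*p$ has norm at most $\gamma\|p\|$, and
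$$p+\lambda=p'+tj,\qquad p=p'+(t-\|\lambda\|)j.$$
If $t\ge0$, the first identity gives the claim. If $t<0$, then $p+\lambda$ is a convex combination of $p$ and $p'$, so its norm is at most $\gamma\|p\|$. □

The next lemma is a variant of Łojasiewicz's finite length argument, in which the constant may grow with the length already travelled.

**Lemma 2.2** *Let $M,Q,c,C_*>0$, $D_k\ge0$, $\ell_k\ge0$, $d_k>0$ and $S_k=\sum_{i<k}\ell_i$. Suppose that for $0\le k\le n$*
$$c\,\ell_kd_k\le D_k-D_{k+1},\qquad D_k+\sqrt{D_k/Q}\le C_*(M+S_k)d_k .$$
*Then $M+S_{n+1}\le M(1+\sqrt{QD_0})^{2C_*/c}$.*

*Proof* Let $f(t)=t+\sqrt{t/Q}$. If $D_k>0$, then
$$\log\frac{M+S_{k+1}}{M+S_k}\le\frac{\ell_k}{M+S_k}\le\frac{C_*}{c}\frac{D_k-D_{k+1}}{f(D_k)}\le\frac{C_*}c\int_{D_{k+1}}^{D_k}\frac{dt}{f(t)} .$$
If $D_k=0$, then $\ell_k=0$. Sum over $k$ and use $\int_0^{D_0}dt/f(t)=2\log(1+\sqrt{QD_0})$. □

## 3 The method

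We work under the following conditions.

**Assumption 1**

(a) $\mathcal X$ is reflexive, $\Theta$ is proper, lower semi-continuous and convex, $\xi_0\in\partial\Theta(x_0)$, and $x^\dagger\in\mathcal D(\Theta)$ solves (1.1).

(b) $F$ is defined on a ball $B=B_\rho(x^\dagger)$ containing $x_0$. There are bounded linear operators $L(x):\mathcal X\to\mathcal Y$ and numbers $K\ge0$, $0\le\nu\le1$ such that, with $A=L(x^\dagger)$,
$$\|L(x)-A\|\le K\|x-x^\dagger\|^\nu,\qquad\|F(x)-y-A(x-x^\dagger)\|\le K\|x-x^\dagger\|^{1+\nu}\tag{3.1}$$
for all $x\in B$.

(c) There are $\beta,M>0$ and $0<\kappa\le1$ such that (1.4) holds for all $x\in B$.

If $L=F'$, the first inequality in (3.1) implies the second. If $\kappa(1+\nu)>1$, replacing $A(x-x^\dagger)$ by $F(x)-y$ in (1.4) gives an equivalent condition, up to changes of $\beta$, $M$ and $\rho$, since the last term changes by $o(\|x-x^\dagger\|)$.

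For $\kappa=1$ we sometimes also use the quadratic bound
$$D_\xi\Theta(x^\dagger,x)\le Q\|x-x^\dagger\|^2\quad\text{for all }\xi\in\partial\Theta(x),\tag{3.2}$$
with some $Q>0$.

Since $\Theta$ need not be strictly convex and $\mathcal Y$ need not be smooth, we state the method through the optimality conditions of (1.2). The dependence of the iterates on $y^\delta$ is suppressed.

**Algorithm 1** Fix $0<\mu_0\le\mu_1<1$ and $\tau>1$. For $n=0,1,\dots$:

1. Put $b_n=y^\delta-F(x_n)$, $d_n=\|b_n\|$ and $L_n=L(x_n)$. If $d_n\le\tau\delta$, set $n_\delta=n$ and stop.
2. Otherwise choose any $x_{n+1}\in\mathcal X$ and $\lambda_n\in\mathcal Y^*$ such that, with $s_n=b_n-L_n(x_{n+1}-x_n)$,
$$\xi_{n+1}:=\xi_n+L_n^*\lambda_n\in\partial\Theta(x_{n+1}),\qquad\langle\lambda_n,s_n\rangle=\|\lambda_n\|\|s_n\|,\qquad\mu_0d_n\le\|s_n\|\le\mu_1d_n.$$

A sequence produced in this way is called a *run*. By the sum rule, steps with $\lambda_n\ne0$ are exactly the steps (1.2), with $\alpha_n=\|s_n\|^{r-1}/\|\lambda_n\|$. The case $\lambda_n=0$ corresponds to $\alpha_n=\infty$ and cannot occur for strictly convex $\Theta$. In the setting of [12], this is therefore the algorithm of that paper.

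We write
$$e_n=x_n-x^\dagger,\qquad D_n=D_{\xi_n}\Theta(x^\dagger,x_n),\qquad g_n=b_n+L_ne_n,$$
so that $s_n=g_n-L_ne_{n+1}$. We also need the closed convex set
$$Z_n=\{x:\ \|b_n-L_n(x-x_n)\|\le d_n,\ \ D_{\xi_n}\Theta(x,x_n)\le D_n\}.$$
The estimate in the next lemma is the monotonicity argument of [5, 12].

**Lemma 3.1** *Let Assumption 1(a) hold and let $\|g_n\|<\mu_0d_n$. Then $x^\dagger\in Z_n$, and every step from $x_n$ satisfies $x_{n+1}\in Z_n$ and*
$$(\mu_0d_n-\|g_n\|)\|\lambda_n\|\le D_n-D_{n+1}.\tag{3.3}$$
*If $Z_n$ is bounded, a step exists.*

*Proof* Clearly $x^\dagger\in Z_n$. By (2.1),
$$D_{n+1}-D_n+D_{\xi_n}\Theta(x_{n+1},x_n)=\langle\lambda_n,g_n-s_n\rangle\le-(\mu_0d_n-\|g_n\|)\|\lambda_n\|.$$
This gives (3.3) and $x_{n+1}\in Z_n$.

For existence, minimize $D_{\xi_n}\Theta(x,x_n)$ subject to $\|Tx\|\le\mu_0d_n$, where $Tx=b_n-L_n(x-x_n)$. Since $x^\dagger$ is feasible, we may restrict to the weakly compact set $Z_n$. Hence a minimizer $\bar x$ exists.

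The indicator function of the ball $B_{\mu_0d_n}(0)$ is continuous at $Tx^\dagger=g_n$. The sum rule thus yields $\lambda$ with
$$\xi_n+L_n^*\lambda\in\partial\Theta(\bar x),\qquad\langle\lambda,T\bar x\rangle=\mu_0d_n\|\lambda\|.$$
If $\lambda\ne0$, then $\|T\bar x\|=\mu_0d_n$ and $(\bar x,\lambda)$ is a step. If $\lambda=0$, then $\xi_n$ is a subgradient of $\Theta$ on the whole segment from $x_n$ to $\bar x$. Some point $x$ of this segment has $\|Tx\|=\mu_0d_n$, and $(x,0)$ is a step. □

## 4 Convergence analysis

Dividing $\Theta$, $\xi_n$ and $\lambda_n$ by $\beta$ does not change the iterates $x_n$, so we take $\beta=1$ in all proofs of this section. We have
$$\Theta(x_n)-\Theta(x^\dagger)-\langle\xi_0,e_n\rangle=\langle\xi_n-\xi_0,e_n\rangle-D_n.\tag{4.1}$$
Therefore (1.4), applied at $x_n$, reads
$$\|e_n\|+D_n\le\langle\xi_n-\xi_0,e_n\rangle+M\|Ae_n\|^\kappa.\tag{4.2}$$

### 4.1 Rates without the tangential cone condition

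The following is our main result.

**Theorem 4.1** *Let Assumption 1 hold, let $0<\mu_0\le\mu_1<1$ and $\tau>1/\mu_0$, and suppose that one of the following holds:*

*(i) $1/(1+\nu)<\kappa<1$ and $\gamma(\mathcal Y)\mu_1^{1-\kappa}<1$;*

*(ii) $\kappa=1$, $\nu>0$ and $\mathcal Y$ is a Hilbert space;*

*(iii) $\kappa=1$, (3.2) holds on $B$, and $H$ is a number with $QD_0\le\beta^2H$.*

*There are $\varepsilon,C>0$, depending only on $\mu_0,\mu_1,\tau,\nu,\kappa$, on $\gamma$ in case (i) and on $H$ in case (iii), with the following property. If $a=\|A(x_0-x^\dagger)\|$ satisfies*
$$Ma^\kappa\le\varepsilon\rho,\qquad K(Ma^\kappa)^{1+\nu}\le\varepsilon a,\tag{4.3}$$
*then Algorithm 1 is well defined for all $\delta>0$ and all $y^\delta$ with $\|y^\delta-y\|\le\delta$. Every run stays in $B$, stops at an index $n_\delta\le C(1+\log^+(a/\delta))$, and satisfies*
$$\|x_{n_\delta}-x^\dagger\|\le CM\delta^\kappa,$$
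$$D_{\xi_{n_\delta}}\Theta(x^\dagger,x_{n_\delta})+\big|\Theta(x_{n_\delta})-\Theta(x^\dagger)-\langle\xi_0,x_{n_\delta}-x^\dagger\rangle\big|\le C\beta M\delta^\kappa .$$

We prepare the proof by fixing constants and setting up an induction. Put $c=(\mu_0-1/\tau)/2$. Choose $q\in(\mu_1,1)$, with $\gamma q^{1-\kappa}<1$ in case (i). Define
$$\Pi=\exp\frac{2\mu_0}{c(1-q)},\qquad
\Lambda=\begin{cases}2\Pi/\big(\mu_0(1-\gamma q^{1-\kappa})\big)&\text{in case (i)},\\ 1+2\Pi&\text{in case (ii)},\\ (1+\sqrt H)^{8/c}&\text{in case (iii)}.\end{cases}$$
Below, $C$ denotes constants that depend only on the quantities listed in the theorem, and not on $\varepsilon$, $n$ or $\delta$. The number $\varepsilon\le1/2$ is chosen last, subject to finitely many smallness requirements.

By (4.2), (3.1) and (4.3),
$$\|e_0\|+D_0\le Ma^\kappa,\qquad a/2\le\|F(x_0)-y\|\le3a/2.\tag{4.4}$$
If $d_0\le\tau\delta$, then $a\le2(1+\tau)\delta$, and the theorem follows from (4.4) and (4.1). We therefore assume $d_0>\tau\delta$, which gives $a/4\le d_0\le Ca$.

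Introduce
$$R_k=Md_k^\kappa,\qquad\varepsilon_k=\frac{KR_k^{1+\nu}}{d_k},\qquad p_k=\sum_{i<k}\lambda_i,\qquad\zeta_k=\sum_{i<k}(L_i-A)^*\lambda_i,$$
so that $\xi_k-\xi_0=A^*p_k+\zeta_k$. Let $(\mathrm P_n)$ be the statement that the iterates $x_0,\dots,x_n$ of a run lie in $B$ and satisfy
$$\|e_k\|\le\frac{20\Lambda}{\mu_0}R_k\quad(k\le n),\qquad\frac{\mu_0}2d_k\le d_{k+1}\le qd_k\quad(k<n),\tag{4.5}$$
$$\|p_k\|\le\Lambda\frac{R_k}{d_k},\qquad\|\zeta_k\|\le\frac14\qquad(k\le n).\tag{4.6}$$

Statement $(\mathrm P_0)$ holds because $\|e_0\|\le4R_0$. Since $\varepsilon_k=KM^{1+\nu}d_k^{\kappa(1+\nu)-1}$, statement $(\mathrm P_n)$ and (4.3) imply
$$R_k\le C\varepsilon\rho,\quad\varepsilon_k\le C\varepsilon\quad(k\le n),\qquad\sum_{k\le n}\varepsilon_k\le C\varepsilon\ \text{ in cases (i), (ii)}.\tag{4.7}$$

The first lemma advances the primal variables.

**Lemma 4.2** *Let $(\mathrm P_n)$ hold, let $d_n>\tau\delta$, and let $\varepsilon$ be sufficiently small. Then a step from $x_n$ exists. For every such step, $x_{n+1}\in B$, (4.5) holds with $n+1$ in place of $n$, and*
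$$\|L_n-A\|\le C\varepsilon_nd_n/R_n,\qquad\|s_n+Ae_{n+1}\|\le\delta+C\varepsilon_nd_n,\tag{4.8}$$
$$c\|\lambda_n\|d_n\le D_n-D_{n+1},\qquad\|e_n\|+D_n\le4(\|p_n\|d_n+R_n).\tag{4.9}$$

*Proof* From (3.1) and (4.5) we get the first bound in (4.8) and
$$\|g_n-(y^\delta-y)\|\le2K\|e_n\|^{1+\nu}\le C\varepsilon_nd_n.\tag{4.10}$$
Hence $\|g_n\|\le(1/\tau+C\varepsilon)d_n\le(\mu_0-c)d_n$. Lemma 3.1 applies and gives the first bound in (4.9). Next,
$$\|Ae_n\|\le d_n+\delta+C\varepsilon_nd_n\le3d_n.$$
So (4.2) and $\|\zeta_n\|\le1/4$ give $\frac34\|e_n\|+D_n\le3\|p_n\|d_n+3R_n$. This implies the second bound in (4.9).

We now bound $Z_n$. Let $x=x^\dagger+h\in Z_n\cap B$. The definition of $Z_n$ gives $\|L_nh\|\le2d_n$ and $\Theta(x)-\Theta(x^\dagger)\le\langle\xi_n,h\rangle$. In particular,
$$\|Ah\|\le2d_n+C\varepsilon\frac{d_n}{R_n}\|h\|.$$
Using (1.4), (4.6) and $Mt^\kappa\le R_n(1+t/d_n)$, we obtain
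$$\|h\|\le\frac14\|h\|+R_n+(\Lambda+1)\frac{R_n}{d_n}\|Ah\|\le\Big(\frac14+C\varepsilon\Big)\|h\|+5\Lambda R_n .$$
Thus $\|h\|\le10\Lambda R_n$, which is less than $\rho$ by (4.7). The convex set $Z_n$ contains $x^\dagger$ and does not meet the boundary of $B$, so $Z_n\subset B$. By Lemma 3.1 a step exists, and every step has $x_{n+1}\in B$ and $\|e_{n+1}\|\le10\Lambda R_n$.

Since $s_n+Ae_{n+1}=g_n-(L_n-A)e_{n+1}$, estimate (4.10) yields
$$\|s_n+Ae_{n+1}-(y^\delta-y)\|\le C\varepsilon_nd_n .$$
This proves the second bound in (4.8). Together with (3.1) at $x_{n+1}$, it also gives $\|b_{n+1}-s_n\|\le C\varepsilon d_n$. Hence $\mu_0d_n/2\le d_{n+1}\le qd_n$. Finally $R_n\le2R_{n+1}/\mu_0$, so $\|e_{n+1}\|\le20\Lambda R_{n+1}/\mu_0$. □

The second lemma advances the dual variables.

**Lemma 4.3** *In the situation of Lemma 4.2, and for sufficiently small $\varepsilon$, (4.6) holds for $k=n+1$.*

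*Proof* Lemma 4.2 applies at every index $k\le n$, so (4.8) and (4.9) are available for all these indices.

*Case (iii).* Here $R_k=Md_k$. Put $S_k=\sum_{i<k}\|\lambda_i\|\ge\|p_k\|$. By (4.9) and (3.2), Lemma 2.2 applies with $\ell_k=\|\lambda_k\|$ and $C_*=4$. It gives $\|p_{n+1}\|\le S_{n+1}\le\Lambda M$. By (4.8),
$$\|\zeta_{n+1}\|\le S_{n+1}\,C\varepsilon/M\le1/4 .$$

*Estimates common to cases (i) and (ii).* From (4.9) and (4.6) we get $\|\lambda_k\|\le D_k/(cd_k)\le CR_k/d_k$. With (4.8) and (4.7) this gives
$$\|\zeta_{n+1}\|\le\sum_{k\le n}\|\zeta_{k+1}-\zeta_k\|\le C\sum_{k\le n}\varepsilon_k\le\frac14.\tag{4.11}$$

Let $\theta_k=\|s_k+Ae_{k+1}\|/\|s_k\|$. Then $\theta_k\le(\delta/d_k+C\varepsilon_k)/\mu_0$ by (4.8), and $\delta/d_k\le q^{n-k}/\tau$ by (4.5). For small $\varepsilon$ it follows that
$$\theta_k\le1-\frac c{\mu_0},\qquad\sum_{k\le n}\theta_k\le\frac2{1-q}.$$
Since $-\log(1-\theta)\le\theta/(1-\theta)$, we conclude that
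$$\prod_{k\le n}(1-\theta_k)^{-1}\le\Pi.\tag{4.12}$$

*Case (i).* Let $k\le n$. As $\|\zeta_{k+1}\|\le1$, inequality (4.2) gives
$$-\langle p_{k+1},Ae_{k+1}\rangle\le M\|Ae_{k+1}\|^\kappa\le2R_k,$$
where we used $\|Ae_{k+1}\|\le2\|s_k\|\le2d_k$. Consequently
$$\frac{\langle p_{k+1},s_k\rangle}{\|s_k\|}\le\theta_k\|p_{k+1}\|+\frac{2R_k}{\mu_0d_k}.$$
Lemma 2.1 now yields
$$(1-\theta_k)\|p_{k+1}\|\le\gamma\|p_k\|+\frac{2R_k}{\mu_0d_k}.$$
Put $\pi_k=\|p_k\|d_k/R_k$. Since $d_{k+1}/R_{k+1}\le q^{1-\kappa}d_k/R_k$, we have
$$(1-\theta_k)\pi_{k+1}\le\gamma q^{1-\kappa}\pi_k+2/\mu_0,\qquad\pi_0=0 .$$
Iterating and using (4.12), we obtain $\pi_{n+1}\le\Lambda$.

*Case (ii).* Call $v\in\mathcal Y^*$ a certificate for $\zeta\in\mathcal X^*$ if
$$\|v\|\le M\quad\text{and}\quad\xi_0+\zeta+A^*v\in\partial\Theta(x^\dagger).$$
Every $\zeta$ with $\|\zeta\|\le1$ has a certificate. Indeed, by (1.4), $x^\dagger$ is a local and hence global minimizer of the convex function $\Theta-\langle\xi_0+\zeta,\cdot\rangle+M\|A(\cdot-x^\dagger)\|$, and the sum rule applies.

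We choose certificates $v_k$ for $\zeta_k$ recursively, starting from any certificate $v_0$ for $0$. Let $t=2\|\zeta_{k+1}-\zeta_k\|\le1/2$. If $t=0$, put $v_{k+1}=v_k$. Otherwise $\zeta_k+(\zeta_{k+1}-\zeta_k)/t$ has norm at most $3/4$ and so has a certificate $v'$. By convexity, $v_{k+1}=(1-t)v_k+tv'$ is a certificate for $\zeta_{k+1}$. In both cases
$$\|v_{k+1}-v_k\|\le4M\|\zeta_{k+1}-\zeta_k\|.$$

Monotonicity of $\partial\Theta$ gives $\langle p_{k+1}-v_{k+1},Ae_{k+1}\rangle\ge0$, and hence
$$\langle p_{k+1}-v_{k+1},s_k\rangle\le\theta_k\|s_k\|\,\|p_{k+1}-v_{k+1}\| .$$
Lemma 2.1 with $\gamma=1$ and $p=p_k-v_{k+1}$ yields
$$(1-\theta_k)\|p_{k+1}-v_{k+1}\|\le\|p_k-v_k\|+4M\|\zeta_{k+1}-\zeta_k\|.$$
By (4.11) and (4.12), $\|p_{n+1}-v_{n+1}\|\le2\Pi M$. Thus $\|p_{n+1}\|\le\Lambda M$. □

*Proof of Theorem 4.1* By Lemmas 4.2 and 4.3, every run can be continued while $d_n>\tau\delta$, and $(\mathrm P_n)$ holds along it. The bound $d_n\le Cq^na$ gives termination and the estimate for $n_\delta$.

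Let $n=n_\delta\ge1$. Since $d_{n-1}>\tau\delta$ and $\mu_0\tau>1$, (4.5) gives $\delta/2\le d_n\le\tau\delta$. Hence $R_n\le CM\delta^\kappa$ and $\|e_n\|\le CR_n$. Moreover,
$$\|Ae_n\|\le d_n+\delta+C\varepsilon_nd_n\le Cd_n,$$
so (4.6) gives $|\langle\xi_n-\xi_0,e_n\rangle|\le CR_n$. The remaining estimates follow from (4.2) and (4.1). □

### 4.2 A linear rate under the tangential cone condition

We now return to the hypotheses of [12, Theorem 4.7], which we denote by (JY):

- $\mathcal X$ is reflexive and $\mathcal Y$ is uniformly smooth.
- $\Theta$ is proper, lower semi-continuous and uniformly convex with a strictly increasing modulus $\varphi$. In particular, $D_\xi\Theta(\bar x,x)\ge\varphi(\|\bar x-x\|)$.
- $F$ is weakly closed, $L$ is continuous on $B_{2\rho_0}(x_0)$, and (1.3) holds on this ball with $\eta<1/3$.
- $\eta<\mu_0\le\mu_1<1-2\eta$ and $\tau>(1+\eta)/(\mu_0-\eta)$.
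- $x^\dagger$ minimizes $D_{\xi_0}\Theta(\cdot,x_0)$ among the solutions of (1.1), and $D_0\le\varphi(\rho_0)$.
- $\mathcal N(L(x^\dagger))\subset\mathcal N(L(x))$ for $x\in B_{2\rho_0}(x_0)\cap\mathcal D(\Theta)$.

Under (JY), all runs stay in $B_{2\rho_0}(x_0)$ and terminate [12, Proposition 3.4]. We also use the following consequence of [12, Proposition 4.4, Lemma 4.8 and (4.10)].

(S) *Let $F(x_0)\ne y$ and $t>0$. Every sequence of runs with $\delta\to0$ admits an index $m$ and a subsequence along which $n_\delta>m$, $D_m<t$, and $\xi_m$ converges in norm.*

**Theorem 4.4** *Assume (JY). Suppose that (1.4) with $\kappa=1$ and (3.2) hold in a neighbourhood of $x^\dagger$. Then there are $C,\delta_0>0$ such that every run with $\|y^\delta-y\|\le\delta\le\delta_0$ satisfies*
$$\|x_{n_\delta}-x^\dagger\|+|\Theta(x_{n_\delta})-\Theta(x^\dagger)|\le C\delta,\qquad D_{\xi_{n_\delta}}\Theta(x^\dagger,x_{n_\delta})\le C\delta^2 .$$

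*Proof* If $F(x_0)=y$, then $x^\dagger=x_0$ and $n_\delta=0$. Assume $F(x_0)\neq y$ and put $A=L(x^\dagger)$.

By (1.3), $\|g_n\|\le(1+\eta)\delta+\eta d_n$. So (3.3) gives
$$c\|\lambda_n\|d_n\le D_n-D_{n+1}\quad(n<n_\delta),\qquad c:=\mu_0-\eta-\frac{1+\eta}\tau>0.\tag{4.13}$$

Let $x\in B_{\rho_0/2}(x^\dagger)$ and $\|h\|=\rho_0/2$. Since $\|x^\dagger-x_0\|\le\rho_0$, both $x$ and $x+h$ lie in $B_{2\rho_0}(x_0)$. Thus (1.3) gives
$$\|L(x)h\|\le(1+\eta)\big(\|F(x+h)-y\|+\|F(x)-y\|\big),$$
$$(1-\eta)\|F(x+h)-y\|\le\|Ah\|+(1+\eta)\|F(x)-y\|.$$
Using $\eta<1/3$ and homogeneity in $h$, we obtain
$$\|L(x)h\|\le2\|Ah\|+\frac8{\rho_0}\|F(x)-y\|\,\|h\|\qquad\text{for all }h\in\mathcal X.\tag{4.14}$$

By (3.2), it suffices to prove the first estimate of the theorem. Suppose that it fails. Then there is a sequence of runs with $\delta\to0$ along which its left side divided by $\delta$ tends to infinity.

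Fix $0<t\le c\rho_0/128$ so small that $D_n<t$ forces $x_n$ into $B_{\rho_0/2}(x^\dagger)$ and into the neighbourhood where (1.4) and (3.2) hold. Choose $m$ and a subsequence by (S). The null space condition gives
$$\xi_m-\xi_0\in\mathcal N(A)^\perp=\overline{\mathcal R(A^*)}.$$
As $\xi_m$ converges, there is a fixed $v\in\mathcal Y^*$ with $\|\xi_m-\xi_0-A^*v\|\le1/8$ for all but finitely many of these runs.

For $m\le n\le n_\delta$ put $S_n=\sum_{k=m}^{n-1}\|\lambda_k\|$. We have $\|F(x_k)-y\|\le2d_k$ for $k<n_\delta$. So (4.13) and (4.14) give
$$|\langle\xi_n-\xi_m,e_n\rangle|\le2S_n\|Ae_n\|+\frac{16t}{c\rho_0}\|e_n\|,$$
and therefore
$$|\langle\xi_n-\xi_0,e_n\rangle|\le(\|v\|+2S_n)\|Ae_n\|+\tfrac14\|e_n\|.\tag{4.15}$$
Insert this into (4.2) and use $\|Ae_n\|\le\frac43(d_n+\delta)$. With $M'=M+\|v\|$ we get
$$\|e_n\|+D_n\le4(M'+S_n)(d_n+\delta),\qquad m\le n\le n_\delta.\tag{4.16}$$

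For $n<n_\delta$ we have $\delta\le d_n$. By (4.13), (4.16) and (3.2), Lemma 2.2 applies from index $m$ with $C_*=8$, and gives
$$M'+S_{n_\delta}\le M'(1+\sqrt{Qt})^{16/c}.$$
This bound is the same for all runs under consideration. Taking $n=n_\delta$ in (4.16), (4.15) and (4.1) now shows that $\|e_{n_\delta}\|+|\Theta(x_{n_\delta})-\Theta(x^\dagger)|=O(\delta)$ along the subsequence. This is a contradiction. □

## 5 Examples

Let $\mathcal X$ be a Hilbert space with an orthonormal basis. Write $h(j)$ for the coefficients of $h$, and $\|h\|_1$, $\|h\|_\infty$ for their $\ell^1$ and $\ell^\infty$ norms. For $\bar x\in\mathcal X$ and $w\ge0$ consider
$$\Theta(x)=\|x-\bar x\|_1+\frac w2\|x-\bar x\|^2.\tag{5.1}$$
The verification of (1.4) follows the arguments of [1, 2].

**Lemma 5.1** *Let $z=x^\dagger-\bar x\neq0$, $\|z\|_1<\infty$ and $\omega=2+w\|z\|_\infty$. For every finite index set $J$ and every $h$,*
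$$\|h\|\le\|h\|_1\le\Theta(x^\dagger+h)-\Theta(x^\dagger)+\omega\sum_{j\in J}|h(j)|+\omega\sum_{j\notin J}|z(j)|.\tag{5.2}$$
*If $z$ has finite support $J$, then (3.2) holds with $Q=w/2+2/\min_{j\in J}|z(j)|$. If in addition $A=L(x^\dagger)$ is injective, then for every $\xi_0$ inequality (1.4) holds on $\mathcal X$ with $\kappa=1$, $\beta=1/2$ and some $M$.*

*Proof* For each $j$,
$$|z(j)+h(j)|-|z(j)|\ge|h(j)|-2\min\{|h(j)|,|z(j)|\},$$
$$z(j)h(j)+h(j)^2/2\ge-\|z\|_\infty\min\{|h(j)|,|z(j)|\}.$$
Summation gives (5.2).

A subgradient of $\Theta$ at $x=x^\dagger+h$ has the form $\xi=u+w(x-\bar x)$ with $u\in\partial\|\cdot\|_1(x-\bar x)$. For $z$ with finite support $J$,
$$D_\xi\Theta(x^\dagger,x)=\frac w2\|h\|^2+\sum_{j\in J}\big(|z(j)|-u(j)z(j)\big).$$
The $j$-th term vanishes if $|h(j)|<|z(j)|$, and otherwise is at most $2h(j)^2/|z(j)|$. This proves (3.2).

If $A$ is injective, $\mathcal R(A^*)$ is dense. So for every $\xi\in\mathcal X^*$ and $t>0$ there is $C$ with
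$$|\langle\xi,h\rangle|\le t\|h\|+C\|Ah\|\quad\text{for all }h.\tag{5.3}$$
Apply this with small $t$ to $\xi_0$ and to the coefficient functionals with $j\in J$, and insert the result into (5.2). □

Thus, under (JY) with the penalty (5.1) and $w>0$, Theorem 4.4 gives the rate $O(\delta)$ whenever $x^\dagger-\bar x$ has finite support and $L(x^\dagger)$ is injective. (For $x^\dagger=\bar x$ the same proof works with $J=\emptyset$ and $Q=w/2$.) The next two examples do not use (1.3).

**Example 5.2** (Sparse solutions) Let $\mathcal Y$ be any Banach space. Let $F$ be continuously differentiable near $x_0$ with $F'(x_0)$ injective, and let $L=F'$. Use (5.1) with $\bar x=x_0$ and $\xi_0=0$. Let $x^\dagger=x_0+tz_0$ and $y=F(x^\dagger)$, where $z_0\ne0$ has finite support $J$ and $0<t\le1$.

By (5.3), there is $G$ independent of $t$ such that
$$\omega\sum_{j\in J}|h(j)|\le\tfrac14\|h\|+G\|F'(x_0)h\|.$$
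For small $t$ we have $G\|F'(x^\dagger)-F'(x_0)\|\le1/4$. Then (5.2) gives (1.4) with $\kappa=1$, $\beta=1/2$ and $M=2G$.

The product $QD_0$ is bounded for $0<t\le1$, so $H$ and $\varepsilon$ in Theorem 4.1(iii) can be fixed independently of $t$. Choose $\rho$ so that the oscillation of $F'$ on $B_{2\rho}(x_0)$ is at most $K:=\varepsilon/M$. For small $t$, Assumption 1 holds with $\nu=0$, and so does (4.3).

Hence, for any $0<\mu_0\le\mu_1<1$ and $\tau>1/\mu_0$, the error is $O(\delta)$ whenever $t$ is small enough. The algorithm does not use the support $J$.

**Example 5.3** (Autoconvolution) Let $\mathcal X=\mathcal Y=L^2(0,1)$ and $F(x)=x*x$, where $(u*v)(t)=\int_0^tu(t-s)v(s)\,ds$. Then $F'(x)h=2x*h$, and (3.1) holds for $L=F'$ with $\nu=1$ and $K=2$.

Take the basis $\phi_j(t)=\sqrt2\cos(k_jt)$, where $k_j=(j-\frac12)\pi$ and $j\ge1$. Use (5.1) with $\bar x=x_0\equiv1$ and $\xi_0=0$. Suppose that $z=x^\dagger-1$ satisfies
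$$\sum_{j>N}|z(j)|\le E(N+1)^{-\sigma}\quad(N\ge0),\qquad\sigma>3/2 .$$
Then $z\in C^1$ with norm $O(E)$. With $Vh=1*h$ we have
$$Ah=2\big(Vh+z(0)Vh+z'*Vh\big),\qquad\|Vh\|^2=\sum_jh(j)^2/k_j^2 .$$
For small $E$ this gives $\|Ah\|\ge\|Vh\|$, and hence $\sum_{j\le N}|h(j)|\le\pi N^{3/2}\|Ah\|$.

Choose $J=\{1,\dots,N\}$ in (5.2), with $N=\lfloor(E/(\pi\|Ah\|))^{1/(\sigma+3/2)}\rfloor$. This yields (1.4) with
$$\beta=1,\qquad\kappa=\frac{\sigma}{\sigma+3/2}>\frac12,\qquad M=2\omega\pi^\kappa E^{1-\kappa}.$$
Since $a=O(E)$, both $Ma^\kappa$ and $KM^2a^{2\kappa-1}$ are $O(E)$. So (4.3) holds with $\rho=1$ for small $E$. Theorem 4.1(i) then gives the error $O(\delta^\kappa)$, for any fixed $0<\mu_0\le\mu_1<1$ and $\tau>1/\mu_0$.

Condition (1.3) fails on every ball around $x^\dagger$, for every $\eta<1$ and every choice of $L$. Indeed, by differentiation it would imply $\|L(x^\dagger)h\|\le(1+\eta)\|Ah\|$, and then
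$$\|F(x^\dagger+h)-y\|\le\frac{1+\eta}{1-\eta}\|Ah\|\quad\text{for small }h.$$
Take $h=t\phi_j$ with fixed small $t$ and let $j\to\infty$. The right side tends to zero. The left side tends to $t^2/\sqrt6$, because $(\phi_j*\phi_j)(s)=s\cos(k_js)+\sin(k_js)/k_j$.

**Example 5.4** (The rate and the threshold cannot be improved) Let $\mathcal X=\ell^2(\{0,1,\dots\})$, $\mathcal Y=\ell^2(\{1,2,\dots\})$ and $(Ah)(j)=2^{-j}h(j)$ for $j\ge1$. Use (5.1) with $w=1$ and $\bar x=x_0=0$, $\xi_0=0$. Let
$$x^\dagger(0)=0,\qquad x^\dagger(j)=\pm2^{-j\sigma}\quad(j\ge1),\qquad\sigma>0.$$
Optimizing (5.2) over $J=\{1,\dots,N\}$, $N\ge0$, gives (1.4) on $\mathcal X$ with $\beta=1$, $\kappa=\sigma/(1+\sigma)$ and $M$ depending only on $\sigma$.

First take $F=L=A$. Two such solutions that differ only in the $j$-th sign are compatible with the same data for $\delta=2^{-j(1+\sigma)}$. Their distance is $2\delta^\kappa$. So no method has a better order than $\delta^\kappa$ uniformly on this class.

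Now let $\kappa\le1/(1+\nu)$, that is, $\sigma\nu\le1$, and let $K>0$ be arbitrarily small. Keep $F=A$ and take $y^\delta=y$. If $x(0)=0$ and $x\ne x^\dagger$, define
$$L(x)h=Ah+K\|x-x^\dagger\|^\nu h(0)\frac{A(x^\dagger-x)}{\|A(x^\dagger-x)\|},$$
and put $L(x)=A$ otherwise. Assumption 1 holds. So does (4.3), for any prescribed $\varepsilon$, if $\rho$ is large and $K$ is small.

Here $g_n=0$. Each $x_n$ is obtained from $\xi_n$ by soft thresholding at level one, so it has finite support and $d_n>0$. Lemma 3.1 therefore provides an infinite sequence of steps, which we fix. We claim that $x_m(0)\ne0$ for some $m$.

Suppose not. Then $d_{n+1}=\|s_n\|\le\mu_1d_n$ for all $n$. Put $S_n=\sum_{k<n}\|\lambda_k\|$. For $j\ge1$ we have $|\xi_n(j)|\le2^{-j}S_n$, so $x_n(j)=0$ whenever $2^j\ge S_n$. The least such $j$ gives
$$\|e_n\|\ge(2+2S_n)^{-\sigma},\qquad d_n\ge(2+2S_n)^{-1-\sigma}.$$
In particular $S_n\to\infty$. Every step of Algorithm 1 satisfies
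$$\langle\lambda_n,b_n\rangle=\langle\lambda_n,s_n\rangle+\langle\xi_{n+1}-\xi_n,x_{n+1}-x_n\rangle\ge\mu_0d_n\|\lambda_n\|.\tag{5.4}$$
Since $\sigma\nu\le1$, it follows that
$$\xi_{n+1}(0)-\xi_n(0)\ge K\mu_0\|e_n\|^\nu\|\lambda_n\|\ge\frac{K\mu_0}2\log\frac{1+S_{n+1}}{1+S_n}.$$
Hence $\xi_n(0)\to\infty$, which contradicts $x_n(0)=0$.

Let $m$ be the first index with $x_m(0)\ne0$. By induction, $L_n=A$ and $x_n(0)=x_m(0)$ for $n\ge m$. For all small $\delta$ the run therefore stops with error at least $|x_m(0)|$. It does not converge to $x^\dagger$.

The same run occurs for a smooth operator with its true derivative. Let $\chi$ be a smooth cutoff that equals one near zero and vanishes on $[1,\infty)$, and put
$$\tilde F(x)=Ax+\sum_{k<m}\chi(\|x-x_k\|/t)\,(L_k-A)(x-x_k).$$
Choose $t<|x_m(0)|$ so small that the balls $B_t(x_k)$, $k<m$, are disjoint and $t<\|e_k\|/2$ for $k<m$. Then $\tilde F(x_n)=Ax_n$ and $\tilde F'(x_n)=L_n$ for all $n$. Moreover, (3.1) holds for $\tilde F$ and $\tilde F'$ with a fixed multiple of $K$. So, under Assumption 1, the inequality $\kappa>1/(1+\nu)$ in Theorem 4.1(i) cannot be relaxed, even to equality.

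**Example 5.5** (A classical source condition does not suffice) Let $F(u,v)=u(1+v)$ on $\mathbb R^2$, $L=F'$, $\Theta(x)=\|x\|^2/2$ and $y^\delta=y=0$. Start from $x_0=\xi_0=(a,0)$, where $0<a<1$ and $a/(1-a)<\mu_0$. The nearest solution is $x^\dagger=0$. The derivative is Lipschitz continuous, and $x^\dagger-x_0=F'(x^\dagger)^*(-a)$ with an arbitrarily small source element.

For $x_n=(u_n,v_n)$ we have $|g_n|=|v_n|d_n/|1+v_n|$. By induction, Lemma 3.1 shows that the steps exist and that $\|x_n\|\le a$. By (5.4), $\lambda_nu_n\le0$, so
$$v_{n+1}=v_n+\lambda_nu_n\le v_n .$$
The first step has $|\lambda_0|(1+a^2)\ge(1-\mu_1)a$. Thus $v_n\le-(1-\mu_1)a^2/(1+a^2)$ for all $n\ge1$, and the output stays away from $x^\dagger$ as $\delta\to0$. The sharp condition (1.4) therefore cannot be replaced by the classical source condition in Theorem 4.1.

## References

1. Burger, M., Flemming, J., Hofmann, B.: Convergence rates in $\ell^1$-regularization if the sparsity assumption fails. Inverse Probl. **29**, 025013 (2013)
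2. Flemming, J., Gerth, D.: Injectivity and weak\*-to-weak continuity suffice for convergence rates in $\ell^1$-regularization. J. Inverse Ill-Posed Probl. **26**, 85–94 (2018)
3. Frick, K., Grasmair, M.: Regularization of linear ill-posed problems by the augmented Lagrangian method and variational inequalities. Inverse Probl. **28**, 104005 (2012)
4. Grasmair, M., Haltmeier, M., Scherzer, O.: Sparse regularization with $\ell^q$ penalty term. Inverse Probl. **24**, 055020 (2008)
5. Hanke, M.: A regularizing Levenberg–Marquardt scheme, with applications to inverse groundwater filtration problems. Inverse Probl. **13**, 79–95 (1997)
6. Hanke, M.: The regularizing Levenberg–Marquardt scheme is of optimal order. J. Integral Equ. Appl. **22**, 259–283 (2010)
7. Hofmann, B., Kaltenbacher, B., Pöschl, C., Scherzer, O.: A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators. Inverse Probl. **23**, 987–1010 (2007)
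8. Hohage, T., Werner, F.: Iteratively regularized Newton-type methods for general data misfit functionals and applications to Poisson data. Numer. Math. **123**, 745–779 (2013)
9. Ishida, A., Nagayasu, S.: Convergence of Levenberg–Marquardt method in Banach spaces. arXiv:2610.39131 (2026)
10. Jin, Q.: Convergence rates of Landweber-type methods for inverse problems in Banach spaces. arXiv:2411.09113 (2024)
11. Jin, Q., Tautenhahn, U.: On the discrepancy principle for some Newton type methods for solving nonlinear inverse problems. Numer. Math. **111**, 509–558 (2009)
12. Jin, Q., Yang, H.: Levenberg–Marquardt method in Banach spaces with general convex regularization terms. Numer. Math. **133**, 655–684 (2016)
13. Jin, Q., Zhong, M.: On the iteratively regularized Gauss–Newton method in Banach spaces with applications to parameter identification problems. Numer. Math. **124**, 647–683 (2013)
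14. Margotti, F., Pauleti, M., Rieder, A.: Inexact Newton regularizations with uniformly convex stability terms: a unified convergence analysis. CRC Preprint 2023/12, Karlsruhe Institute of Technology (2023)
15. Rieder, A.: On convergence rates of inexact Newton regularizations. Numer. Math. **88**, 347–365 (2001)
16. Rolewicz, S.: On projections on subspaces of codimension one. Studia Math. **96**, 17–19 (1990)
17. Zălinescu, C.: Convex Analysis in General Vector Spaces. World Scientific, River Edge (2002)
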